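# Perturbation Property and Adaptive Linear Measurements in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system $x\in C$, $G(x)\in b+K\subseteq\mathbb R^m$ in a real Hilbert space, with $C,K$ closed and convex and $G$ continuously differentiable. Suppose that, for every $b$, the Robinson constraint qualification and the perturbation property of best approximation hold at every feasible point. We ask how far from linear $G$ can be, as measured by the number of adaptively chosen linear functionals needed to evaluate it on $C$. We find the exact supremum of this number for every $K$, provided that $C$ is an infinite-dimensional cone or has an infinite-dimensional lineality space. For $m$ equations on a whole infinite-dimensional space it is $m(m+1)/2$, even without the constraint qualification. On the positive cone of $L^2[0,1]$ it is infinite if $K$ is a box, and equals $m+1$ if $K$ is a Euclidean ball and $m\ge2$.

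**Key Words.** Best approximation, perturbation property, normal point, the Robinson constraint qualification, adaptive linear information.

## 1. Introduction

Let $X$ be a real Hilbert space, let $C\subseteq X$ and $K\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $G:X\to\mathbb R^m$ be differentiable. In constrained interpolation and smoothing one seeks a best approximation to $x\in X$ from
$$S_b:=\{z\in C: G(z)\in b+K\},\tag{1.1}$$
where $b$ is the vector of data. The system has the *perturbation property* at $x_0\in S_b$ if, for every $x\in X$,
$$x_0\in \mathrm P_{S_b}(x)\iff x_0=\mathrm P_C(x-G'(x_0)^*\lambda)\ \text{ for some }\lambda\in\mathcal N_K(G(x_0)-b).\tag{1.2}$$
Deutsch, Li and Ward [1] characterized this property for linear inequalities by the strong CHIP. Nonlinear systems were treated in [2–5]. In particular, He and Ng [4] introduced normal points, at which (1.2) is equivalent to an identity between normal cones. They proved that all feasible points of a finite linear system are normal.

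These results concern one feasible set at a time. In applications, however, $G$, $C$ and $K$ stay fixed while the data vary. This suggests a converse question: *if every feasible point is normal, or has the perturbation property, for all data $b$, how nonlinear can $G$ be?*

Under the Robinson constraint qualification (RCQ) the two requirements are equivalent, and we call a $C^1$ mapping satisfying them and (RCQ) *admissible*. A linear mapping into $\mathbb R^m$, or any function of one, can be evaluated from $m$ linear functionals. We therefore count the linear functionals needed to evaluate $G$ on $C$. Each may depend on the values of the preceding ones, as in information-based complexity [6]. Without this freedom there is no finite bound even for two equations (Example 5.1).

Let $\nu(C,K)$ be the supremum of this count over all admissible $G$. Suppose that $C$ is an infinite-dimensional cone or has an infinite-dimensional lineality space. We prove (Theorem 4.1) that $\nu(C,K)=\infty$ for unbounded $K$, and that for bounded $K$
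$$\nu(C,K)=m+\binom r2+\min\{q,\sigma\}.\tag{1.3}$$
Here $r$ is the codimension of $K$, and $q$ is the dimension of $C$ modulo its lineality space. The number $\sigma$ is infinite if $r\geq1$ or if $K$ has a segment as a direct factor. Otherwise it counts the indecomposable direct factors of $K$. The upper estimate in (1.3) holds for every $C$ (Theorem 3.1). For equations it needs neither (RCQ) nor differentiability, only continuity of $G$ and convexity of the sets $S_b$ (Theorem 3.2).

To our knowledge this question has not been studied, but several earlier results are related to it.

For $m=1$ and bounded $K$, admissible mappings are essentially the pseudolinear functions, whose level sets are known to be pieces of hyperplanes; see [7, 8]. Páles [9] showed that segment-preserving maps with noncollinear range are linear fractional. Lemma 3.2 reaches a similar conclusion for submersions, using only the translates of one convex body.

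Ovsienko and Tabachnikov [10] constructed fibrations by pairwise skew flats by solving linear systems with Hurwitz–Radon matrices. Our extremal mapping for $m$ equations, $(v,A)\mapsto(I+A)^{-1}v$, is of the same kind but uses all skew-symmetric matrices $A$. These form a largest space of real matrices without nonzero real eigenvalues (cf. [11]).

Finally, Proposition 2.3 is the classical argument bounding decision tree depth by certificate complexity [12]. For Boolean functions and subcube partitions, Kothari [13] showed that the exponent $2$ in that bound is optimal. For real flats, Lemma 4.1 shows that the bound $m(m+1)/2$ itself is attained for every $m$.

Section 2 collects definitions and elementary facts. The upper estimates are proved in Section 3 and their sharpness in Section 4. Section 5 specializes the results to finite systems.

## 2. Notations, preliminaries and admissible mappings

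For $x\in S\subseteq X$, we write $\mathcal T_S(x)$ for the contingent cone, $\mathcal R_S(x)=\bigcup_{t>0}t^{-1}(S-x)$ for the radial cone, and $\mathcal N_S(x)$ for the negative polar of $S-x$. The metric projection is $\mathrm P_S$. A *flat* is a closed affine subspace. A *submersion* is a $C^1$ mapping whose derivative is everywhere surjective. A *convex body* is a compact convex set with nonempty interior. The lineality space of $C$ is
$$U:=\{h\in X:C+\mathbb Rh=C\}.$$

Following [4], a point $x_0\in S_b$ is *normal* if
$$S_b\subseteq C\cap\big(x_0+G'(x_0)^{-1}\mathcal T_K(G(x_0)-b)\big)\subseteq x_0+\overline{\rm co}\,\mathcal T_{S_b}(x_0),$$
and (RCQ) holds at $x_0$ if
$$G'(x_0)\mathcal R_C(x_0)-\mathcal R_K(G(x_0)-b)=\mathbb R^m.$$

**Definition 2.1.** A $C^1$ mapping $G:X\to\mathbb R^m$ is *admissible* for $(C,K)$ if (RCQ) and (1.2) hold at every point of $S_b$, for every $b\in\mathbb R^m$.

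The next proposition combines [4] with the standard argument that suns in Hilbert space are convex.

**Proposition 2.1.** Fix $b$ and consider the following statements:

(i) Every point of $S_b$ is normal.

(ii) The perturbation property holds at every point of $S_b$.

(iii) $S_b$ is convex.

Each of (i) and (ii) implies (iii). If $G$ is $C^1$ and (RCQ) holds throughout $S_b$, the three statements are equivalent.

*Proof.* The last assertion follows from the first and [4, Theorem 3.3], which states that a point of a convex feasible set at which (RCQ) holds is normal and has the perturbation property.

Assume (i) or (ii), let $S:=S_b\neq\emptyset$, and let $x_0\in\mathrm P_S(x)$. We claim that $x-x_0\in\mathcal N_S(x_0)$. Under (i), this holds because $x-x_0$ is polar to $\mathcal T_S(x_0)$. Under (ii), the set $\{h:x_0\in\mathrm P_S(x_0+h)\}$ equals the cone $\mathcal N_C(x_0)+G'(x_0)^*\mathcal N_K(G(x_0)-b)$. Hence $x_0\in \mathrm P_S(x_0+t(x-x_0))$ for all $t>0$, and letting $t\to\infty$ gives the claim.

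Thus $\operatorname{dist}(x,S)=\operatorname{dist}(x,\overline{\rm co}\,S)$ whenever $\mathrm P_S(x)\ne\emptyset$. For a nonempty closed set in a Hilbert space such points $x$ are dense [14]. The two distance functions therefore agree, and $S=\overline{\rm co}\,S$. □

So a $C^1$ mapping is admissible exactly when all the sets $S_b$ are convex and (RCQ) holds throughout them. In particular, we may translate $K$ and change linear coordinates in $\mathbb R^m$.

**Proposition 2.2.** Let $K$ be compact.

(a) If all translates of $K$ have convex preimages under a mapping $H$, then all level sets of $H$ are convex.

(b) If $G$ is admissible, then
$$G'(x)\mathcal R_C(x)=\mathbb R^m\quad\text{for each }x\in C.\tag{2.1}$$

*Proof.* Since $z+K\subseteq K$ forces $z=0$, we have $\{y\}=\bigcap_{c\in K}(y-c+K)$. This gives (a). If (2.1) fails at $x$, some $\lambda\ne0$ is polar to the convex cone $G'(x)\mathcal R_C(x)$. Let $c$ minimize $\langle\lambda,\cdot\rangle$ on $K$. Then (RCQ) fails at $x$ for $b=G(x)-c$. □

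Conversely, (2.1) implies (RCQ) at all feasible points, for any $K$.

**Definition 2.2.** A *scheme of length $n$* assigns to $x$ the measurements
$$t_1=\langle a_1,x\rangle,\qquad t_j=\langle a_j(t_1,\dots,t_{j-1}),x\rangle\quad(2\le j\le n),$$
where $a_1\in X$ and the mappings $a_j:\mathbb R^{j-1}\to X$ are arbitrary. It *determines* $G$ on $\Omega$ if points of $\Omega$ with the same measurements have the same image under $G$. The least length of such a scheme is denoted by $\kappa(G;\Omega)$, with $\kappa(G;\Omega)=\infty$ if there is none. Put
$$\nu(C,K):=\sup\{\kappa(G;C):G\text{ is admissible for }(C,K)\}.$$

**Remark 2.1.** Let $\Omega$ be convex. Suppose that the functionals $\langle u,G'(x)\,\cdot\,\rangle$, with $x\in\Omega$ and $u\in\mathbb R^m$, span a space of finite dimension $n$ when restricted to $\operatorname{span}(\Omega-\Omega)$. Integration along segments shows that $G|_\Omega$ is a function of $n$ fixed functionals. Hence $\kappa(G;\Omega)\le n$.

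**Proposition 2.3.** Let a flat $L$ be partitioned into flats of codimension at most $r$ in $L$. Then a scheme of length $\binom{r+1}2$ identifies the member containing any given $x\in L$.

*Proof.* We use induction on $r$, the case $r=0$ being trivial. Choose a member $F$, with direction space $V$. At most $r$ measurements identify $L':=x+V$. If $L'=F$, we are done. Otherwise, let $F'$ be any member meeting $L'$, with direction space $V'$. Since $F\cap F'=\emptyset$, the sum $V+V'$ is a proper subspace of the direction space of $L$. Hence
$$\dim V/(V\cap V')=\dim (V+V')/V'\le r-1.$$
The induction hypothesis applies to the partition induced on $L'$. □

**Definition 2.3.** Put $q:=\dim\big(\operatorname{span}(C-C)/U\big)\in\{0,1,\dots,\infty\}$. For compact $K$, put $r:=m-\dim K$.

A *splitting* of a convex body is a representation of it, in suitable linear coordinates, as $K_1\times\dots\times K_s$ with convex bodies $K_i\subseteq\mathbb R^{d_i}$, $d_i\ge1$. The body is *indecomposable* if every splitting has $s=1$.

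Put $\sigma:=\infty$ if $r\ge1$ or if some splitting of $K$ has a one-dimensional factor. Otherwise, let $\sigma$ be the largest number of factors in a splitting of $K$.

In a splitting with the largest number of factors, every factor is indecomposable.

## 3. Upper estimates

In the next three lemmas, $D$ is a nonempty open convex subset of a Hilbert space. We shall apply them inside flats of $X$.

**Lemma 3.1.** Let $H:D\to\mathbb R^k$ be a submersion. Suppose that every point of $D$ is the center of an open ball on which the level sets of $H$ are convex. Then, for each $x\in D$, both $H$ and $\ker H'$ are constant on $D_x:=D\cap(x+\ker H'(x))$.

*Proof.* Near any $x'\in D$, the level set through $x'$ is convex and hence lies in $x'+\ker H'(x')$. By the implicit function theorem it is also a graph over this flat. It therefore contains a neighborhood of $x'$ in the flat.

All the kernels have codimension $k$, so an inclusion between two of them is an equality. It follows that
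$$\{x'\in D_x:H(x')=H(x),\ \ker H'(x')\supseteq\ker H'(x)\}$$
is open in $D_x$. It is also closed and nonempty, and $D_x$ is connected. □

**Lemma 3.2.** Let $K_1\times\dots\times K_s$ be a splitting of a convex body in $\mathbb R^d$. Let $H=(H_1,\dots,H_s):D\to\mathbb R^d$ be a submersion under which all translates of this body have convex preimages. Then the following assertions hold:

(a) Each $H_i$ satisfies the assumptions of Lemma 3.1.

(b) If $K_i$ is indecomposable and $d_i\ge2$, the affine functions
$$x'\mapsto\langle u,H_i'(x)(x'-x)\rangle,\qquad x\in D,\ u\in\mathbb R^{d_i},\tag{3.1}$$
span a space of dimension $d_i+1$ and have no common zero in $D$.

*Proof.* Fix $i$ and $x_0\in D$. Choose an open ball $B\subseteq D$ about $x_0$ so small that $H_j(B)$ lies in a translate of $K_j$ for each $j\neq i$. Then all translates of $K_i$ have convex preimages under $H_i|_B$. Assertion (a) follows from Proposition 2.2(a).

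For (b), write $g:=H_i$ and $k:=d_i$. We first show that
$$x,x'\in B,\quad g(x)=g(x')\quad\Longrightarrow\quad g'(x)\text{ is a scalar multiple of }g'(x').\tag{3.2}$$
Let $\mathcal U$ be the set of unit vectors $u$ such that $\mathcal N_{K_i}(c)=\mathbb R_+u$ for some $c\in K_i$. By [15, Theorem 18.8], $K_i$ is the intersection of its supporting half-spaces with outer normals in $\mathcal U$. In particular, $\mathcal U$ spans $\mathbb R^k$.

For such $u$ and $c$, consider the convex set $S:=B\cap g^{-1}(g(x)-c+K_i)$. Since $g$ is a submersion,
$$\mathcal N_S(x)=\mathbb R_+g'(x)^*u,\qquad \mathcal N_S(x')=\mathbb R_+g'(x')^*u.$$
Convexity of the level set gives $g'(x)(x'-x)=0$, so $g'(x)^*u$ also belongs to $\mathcal N_S(x')$. Thus $\mathcal U$ is covered by the subspaces
$$E_\mu:=\{u:g'(x)^*u=\mu\, g'(x')^*u\},\qquad\mu\in\mathbb R.$$
Their sum is direct, because they lie in distinct eigenspaces of $\Theta g'(x)^*$, where $\Theta$ is a left inverse of $g'(x')^*$.

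If two of them were nonzero, $\mathcal U$ would lie in the union of two nonzero complementary subspaces $E,E'$. The isomorphism $y\mapsto(\mathrm P_Ey,\mathrm P_{E'}y)$ would then carry $K_i$ onto a product, contrary to indecomposability. This proves (3.2).

Take $x_0$ as the origin and write points as $(\xi,z)\in\mathbb R^k\times\ker g'(0)$. For $\xi$ in a small cube and $z$ in a small ball, the implicit function theorem gives a $C^1$ mapping $\theta$ with $\theta(\xi,0)=\xi$ and
$$g(\theta(\xi,z),z)=g(\xi,0).\tag{3.3}$$
Convexity of the level sets gives $(\theta(\xi,z)-\xi,z)\in\ker g'(\xi,0)$. Therefore $\theta(\xi,z)=\xi+\Lambda(\xi)z$, where $\Lambda(\xi)$ is a bounded linear operator and $\Lambda(0)=0$.

Differentiating (3.3) in $\xi$ and using (3.2), we see that $\partial_\xi\theta$ is a scalar matrix at each point. Hence, for fixed $z$, the component $\theta_j$ depends only on $\xi_j$, and $\theta_j'(\xi_j)=\theta_l'(\xi_l)$ for all $j,l$. Since $k\ge2$, this common derivative is constant. Consequently $\theta(\xi,z)=(1+\beta(z))\xi$ for a bounded linear functional $\beta$. Near the origin we obtain
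$$g(\xi,z)=g(R(\xi,z),0),\qquad R(\xi,z):=\frac{\xi}{1+\beta(z)}.$$

For $O\subseteq D$, let $\mathcal A(O)$ be the span of the functions (3.1) with $x\in O$. For $x=(\xi,z)$ and $x'=(\xi',z')$ we have
$$R'(x)(x'-x)=\frac{\xi'-(1+\beta(z'))R(x)}{1+\beta(z)}.$$
Thus every point of $D$ has an open neighborhood $O$ with $\dim\mathcal A(O)\le k+1$.

On the other hand, $\dim \mathcal A(O)\ge k+1$ for every nonempty open $O$. Otherwise the $k$-dimensional spaces $\mathcal A(\{x\})$, $x\in O$, would coincide, and their members would vanish on $O$. Hence $\mathcal A(O)$ is the same for any two overlapping neighborhoods of the above kind. By connectedness, $\dim\mathcal A(D)=k+1$.

Finally, a common zero $\bar x\in D$ would satisfy $g'(x)(\bar x-x)=0$ for all $x\in D$. Then $g$ would be constant on every segment issuing from $\bar x$, which is impossible for a submersion. □

**Lemma 3.3.** Let $H:D\to\mathbb R^d$ be a submersion under which all translates of a convex body have convex preimages. Let $W$ be a closed subspace with $D+W=D$. Then the restrictions to $W$ of the functionals $\langle u,H'(x)\,\cdot\,\rangle$, with $x\in D$ and $u\in\mathbb R^d$, span a space of dimension at most $d$.

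*Proof.* Split the body into indecomposable factors. It suffices to show that the component $H_i$ contributes at most $d_i$ dimensions.

Let $d_i\ge2$. If the contribution exceeded $d_i$, a basis of the span of (3.1) would have linear parts independent on $W$. Its members would then have a common zero in $x+W\subseteq D$ for any $x\in D$, contrary to Lemma 3.2(b).

Let $d_i=1$. If $H_i'(x)$ and $H_i'(x')$ were independent on $W$, the hyperplanes $x+\ker H_i'(x)$ and $x'+\ker H_i'(x')$ would meet in $x+W\subseteq D$. By Lemma 3.1 the two kernels would coincide, a contradiction. □

**Theorem 3.1.** Let $C$ be any nonempty closed convex set, let $K$ be compact, and let $G$ be admissible. Then
$$\kappa(G;C)\le m+\binom r2+\min\{q,\sigma\}.$$
If $\sigma<\infty$, then $G|_C$ is a function of $m+\sigma$ fixed linear functionals.

*Proof.* We first prove the estimate with $q$ in place of the minimum, assuming $q<\infty$. The affine hull of $C$ is then closed, and $C$ has interior points relative to it. Restricting $G$ to this hull preserves (2.1) and the sets $S_b$, so we may assume $\operatorname{int}C\ne\emptyset$.

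Choose coordinates in which $K=\{0\}\times K'$, where $K'$ is a convex body in $\mathbb R^{m-r}$. Write $G=(F,H)$ accordingly; one of the components may be absent. On a small ball $B\subseteq\operatorname{int}C$, the values of $H$ lie in one translate of $K'$. The level sets of $F|_B$ therefore have the form $B\cap S_b$, and Lemma 3.1 applies to $F$ on $\operatorname{int}C$.

For any $x\in C$, put
$$C_x:=C\cap(x+\ker F'(x)),\qquad D_x:=C_x\cap\operatorname{int}C.$$
The set $D_x$ is nonempty. Otherwise separation would give a nonzero vector $F'(x)^*\lambda\in\mathcal N_C(x)$, contradicting (2.1). Hence $D_x$ is dense in $C_x$.

Let $x'\in D_x$, and choose interior points $x_j\to x$. The projections $h_j$ of $x'-x$ onto $\ker F'(x_j)$ converge to $x'-x$, because $F'$ is continuous and $F'(x)$ is surjective. Lemma 3.1 gives $F(x_j+h_j)=F(x_j)$ for large $j$, so $F(x')=F(x)$. Thus $F$ is constant on $D_x$, which is open in $x+\ker F'(x)$. By continuity and equality of codimensions, both $F$ and $\ker F'$ are constant on $C_x$.

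It follows that the flats
$$L_x:=x+W_x,\qquad W_x:=U\cap\ker F'(x),$$
partition each translate of $U$ in $C$, with codimensions at most $r$. We use $q$ measurements to identify $x+U$. By Proposition 2.3, a further $\binom{r+1}2$ measurements identify $L_x$, and hence $F(x)$.

Since $G'$ is surjective on $C$, the mapping $H|_{D_x}$ is a submersion. Its preimages of the translates of $K'$ have the form $D_x\cap S_b$, and $D_x+W_x=D_x$. So Lemma 3.3 applies, and its conclusion extends by continuity from $D_x$ to $C_x\supseteq L_x$. By Remark 2.1, $m-r$ measurements determine $H$ on $L_x$. The total is
$$q+\binom{r+1}2+m-r=m+\binom r2+q.$$

Now let $\sigma<\infty$, with $q$ arbitrary. Then $r=0$, and $K$ splits into $\sigma$ indecomposable factors of dimensions $d_i\ge2$. Suppose that the functionals $\langle u_j,G'(x_j)\,\cdot\,\rangle$, with $x_j\in C$ and $1\le j\le n$, are independent on $\operatorname{span}(C-C)$. Put $Q:=\operatorname{co}\{x_1,\dots,x_n\}$.

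By (2.1) and compactness, there is a polytope $Q'$ with $Q\subseteq Q'\subseteq C$ whose direction space $V$ satisfies $G'(x)V=\mathbb R^m$ for all $x\in Q$. Enlarging $Q'$, we may assume that the $n$ functionals are independent on $V$. For small $\varepsilon>0$, the restriction of $G$ to
$$D:=\{x\in\operatorname{ri}Q':\operatorname{dist}(x,Q)<\varepsilon\}$$
is a submersion. This set is convex and open in $\operatorname{aff}Q'$, and its closure contains $Q$. Lemma 3.2(b) and continuity give $n\le\sum_i(d_i+1)=m+\sigma$. Remark 2.1 completes the proof. □

A quadratic estimate holds without any constraint qualification. By Proposition 2.1, the next theorem applies whenever, for all $b$, every feasible point is normal or every feasible point has the perturbation property.

**Theorem 3.2.** Let $K$ be compact, let $G:C\to\mathbb R^m$ be continuous, and suppose that every $S_b$ is convex. Then $\kappa(G;C)\le q+\binom{m+1}2$.

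*Proof.* Assume $q<\infty$, and use $q$ measurements to identify $L:=x+U$. Let $Z$ be a nonempty level set of $G|_L$. It is closed and convex by Proposition 2.2(a). We claim that its lineality space $W_Z$ has codimension at most $m$ in $U$.

Otherwise, choose a subspace $V\subseteq U\cap W_Z^\perp$ of dimension $m+1$ and a point $z\in Z$. The set $Z\cap(z+V)$ contains no line, so it has an extreme point $e$. By the Borsuk–Ulam theorem, $G(e+h)=G(e-h)$ for some unit vector $h\in V$. Since level sets are convex, this common value is $G(e)$. Hence $e\pm h\in Z$, contradicting extremality.

The flats $z+W_Z$, with $z\in Z$ and $Z$ ranging over the level sets, partition $L$, and $G$ is constant on each. Now apply Proposition 2.3. □

## 4. Sharpness of the estimates

Let $k\ge1$, and let $\mathcal P$ be a finite-dimensional vector space of smooth mappings $\mathbb R^k\to\mathbb R^k$, equipped with any inner product. Let $\mathcal P_+$ be a nonempty open subset of $\mathcal P$ consisting of monotone mappings. For $p\in\mathcal P_+$, the mapping $I+p$ is strongly monotone, hence a diffeomorphism of $\mathbb R^k$. Define $\Gamma(v,p)$ to be the solution $y$ of
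$$y+p(y)=v.\tag{4.1}$$
Then $\Gamma$ is smooth, and at $x=(v,p)$
$$M\,\Gamma'(x)(\dot v,\dot p)=\dot v-\dot p(y),\qquad M:=I+p'(y),\qquad \langle M\eta,\eta\rangle\ge\|\eta\|^2.\tag{4.2}$$

The next lemma gives a condition under which no scheme can save a single measurement. The matrix $J$ in its proof represents the splitting tensor of a foliation by flats (cf. [16]). Saving a measurement forces it to be nilpotent.

**Lemma 4.1.** Suppose that each nonzero member of $\mathcal P$ either has only finite level sets, or is a symmetric or skew-symmetric linear mapping. Let $l\geq 0$ and put $\widetilde\Gamma(v,p,z):=(\Gamma(v,p),z)$. Then, for each nonempty open set $\Omega\subseteq\mathbb R^k\times\mathcal P_+\times\mathbb R^l$,
$$\kappa(\widetilde\Gamma;\Omega)=k+\dim\mathcal P+l.$$

*Proof.* Only the lower estimate needs proof. First let $l=0$, and suppose that a scheme of length $n<k+\dim\mathcal P$ determines $\Gamma$ on $\Omega$.

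We construct flats $L_j$ with direction spaces $V_j$, and nonempty relatively open sets $O_j\subseteq L_j$. The first $j$ measurements will be constant on $L_j$, and $\dim\Gamma'(x)V_j$ will have a constant value $\rho_j$ on $O_j$. Start with
$$L_0=V_0=\mathbb R^k\times\mathcal P,\qquad O_0=\Omega,\qquad\rho_0=k.$$
Let $a_j$ be the vector that the scheme uses next on $L_{j-1}$, and put
$$V_j:=V_{j-1}\cap a_j^\perp,\qquad \rho_j:=\max_{x\in O_{j-1}}\dim\Gamma'(x)V_j.$$
Choose a maximizer $x_j$, and set
$$L_j:=x_j+V_j,\qquad O_j:=\{x\in O_{j-1}\cap L_j:\dim\Gamma'(x)V_j=\rho_j\}.$$
The last set is open in $L_j$ by lower semicontinuity of the rank. We have $\rho_{j-1}-1\le\rho_j\le\rho_{j-1}$. Moreover $\rho_n=0$, because $\Gamma$ is constant on $O_n$. Call $j$ a *drop* if $\rho_j<\rho_{j-1}$; there are exactly $k$ drops.

Since $n<\dim V_0$, we can fix a nonzero $\omega=(\dot v,\dot p)\in V_n$. Fix also $x\in O_n$, and let $y:=\Gamma(x)$. By (4.2), $\dot v=\dot p(y)$, so $\dot p\ne0$.

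Let $j$ be the last drop. Since $\rho_j=0$, we have $\Gamma'(x')\omega=0$ for all $x'\in O_{j-1}$. Thus $\dot p$ takes the value $\dot v$ throughout $\Gamma(O_{j-1})$. This set is infinite, because $\rho_{j-1}=1$. By assumption, $\dot p$ is therefore a linear mapping $A\ne0$ with $A^{T}=\pm A$.

Put $J:=M^{-1}A$, with $M$ evaluated at $x$, and $T_j:=\Gamma'(x)V_j$. We claim that
$$JT_{j-1}\subseteq T_j\quad\text{for each drop }j.\tag{4.3}$$
At a drop, for every $x'\in O_{j-1}$,
$$V_{j-1}\cap\ker\Gamma'(x')\subseteq V_j,$$
since otherwise $V_j$ and $V_{j-1}$ would have the same image under $\Gamma'(x')$. The subspaces on the left have constant dimension. Hence the orthogonal projection $\omega(x')=(\dot v_{x'},\dot p_{x'})$ of $\omega$ onto them depends smoothly on $x'\in O_{j-1}$. It takes values in $V_j$, and $\omega(x)=\omega$. By (4.2),
$$\dot v_{x'}-\dot p_{x'}(\Gamma(x'))=0\quad\text{for }x'\in O_{j-1}.$$
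Differentiating at $x$ in a direction $h\in V_{j-1}$, and using (4.2) again, gives
$$M\,\Gamma'(x)\,\omega'(x)h=A\,\Gamma'(x)h.$$
As $\omega'(x)h\in V_j$, this proves (4.3).

We have $T_0=\mathbb R^k$ and $T_n=\{0\}$, and $T_j=T_{j-1}$ when $j$ is not a drop. Hence $J^k=0$. Since $J\neq0$, there is a vector $\eta=J\xi\ne0$ with $J\eta=0$. Then
$$\|\eta\|^2\le\langle M\eta,\eta\rangle=\langle A\xi,\eta\rangle=\pm\langle\xi,A\eta\rangle=0,$$
a contradiction.

For general $l$, shrink $\Omega$ to an open product $\Omega_1\times\Omega_2$ with $\Omega_2\subseteq\mathbb R^l$, and fix $z_0\in\Omega_2$. Suppose that a scheme of length $n$ determines $\widetilde\Gamma$ there. For $x\in\Omega_1$, let $Y$ be the span of the vectors it uses on $(x,z_0)$. Small displacements orthogonal to $Y$ do not change the measurements, so they do not change $z$. Thus $Y\supseteq\{0\}\times\mathbb R^l$, and the projection of $Y$ onto $\mathbb R^k\times\mathcal P$ has dimension at most $n-l$.

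Run the scheme on $(x,z_0)$, omitting every measurement whose projected vector is a linear combination of earlier ones, since its value is already known. This determines $\Gamma$ on $\Omega_1$ with at most $n-l$ measurements. Hence $n-l\ge k+\dim\mathcal P$. □

We shall use three families. In each, $w\in\mathbb R^n$, and $\mathcal P_+$ is given by $w_1,\dots,w_n>0$.

(I) $p(y)=Ay+\sum_{j=1}^nw_j\,(y_1^{2j+1},\dots,y_k^{2j+1})$, where $A^T=-A$. Here $\dim\mathcal P=\binom k2+n$.

(II) $p(y)=\sum_{j=1}^nw_j\Pi_jy$, where $\Pi_j$ is the projection of $\mathbb R^k=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_s}$ onto its $j$th factor and $n\le s$. Here $\dim\mathcal P=n$.

(III) $k=1$ and $p(y)=\varepsilon\sum_{j=1}^nw_j(\tanh y)^{2j-1}$, with $\varepsilon>0$ fixed. Here $\dim\mathcal P=n$.

The members of $\mathcal P_+$ are monotone in each case. The hypothesis of Lemma 4.1 is clear for (II), for (III), and for the members of (I) with $w=0$.

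If $w\neq0$ in (I), let $N\geq3$ be the degree of $p$. On a level set of $p$, each $y_i^N$ equals a polynomial of total degree less than $N$. Every polynomial therefore agrees there with one of degree less than $N$ in each variable. So the level set has at most $N^k$ points.

**Theorem 4.1.** Suppose that $\dim U=\infty$, or that $C$ is an infinite-dimensional closed convex cone. Then the following assertions hold:

(a) If $K$ is bounded, then $\nu(C,K)=m+\binom r2+\min\{q,\sigma\}$.

(b) If $K$ is unbounded, some admissible $G$ has $\kappa(G;C)=\infty$.

*Proof.* (a) In view of Theorem 3.1, it suffices to construct examples. Take one of the three families, with $k\le m$, and put $l:=m-k$. Let
$$\pi(x)=(v(x),z(x),A(x),w(x))$$
be a continuous affine mapping on $X$, with $v(x)\in\mathbb R^k$ and $z(x)\in\mathbb R^l$. The skew-symmetric component $A$ is present only for (I). Assume that
$$\operatorname{int}\pi(C)\ne\emptyset,\qquad w_j\ge1\ \text{ on }C\ \text{ for each }j.\tag{4.4}$$
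Choose a smooth $\chi:\mathbb R\to(0,\infty)$ with $\chi(t)=t$ for $t\ge1/2$. Let $p_x\in\mathcal P_+$ have the parameters $A(x)$ and $\chi(w_j(x))$, and define the smooth mapping
$$G(x):=(\Gamma(v(x),p_x),z(x)).$$
By (4.4), $\pi$ maps some simplex in $C$ bijectively onto a full-dimensional simplex. On it, linear measurements of $x$ are affine functions of $\pi(x)$. Lemma 4.1 therefore gives
$$\kappa(G;C)\ge m+\dim\mathcal P.\tag{4.5}$$

The sets $S_b$ are convex in each of the following situations.

- Let $K=\{0\}\times K'$ with $\{0\}\subseteq\mathbb R^k$. On $C$, the condition $\Gamma=t$ is the affine equation $v(x)=t+p_x(t)$.
- Let $k=1$ and $K=[\alpha,\beta]\times K'$. On $C$, the conditions $\Gamma\le t$ and $\Gamma\ge t$ are the affine inequalities $v(x)\le t+p_x(t)$ and $v(x)\ge t+p_x(t)$.
- Let $K=K_1\times\dots\times K_s$, and use (II) with $k=m$. The constraints are $v_j\in(1+w_j)(b_j+K_j)$ for $j\le n$, and $v_j\in b_j+K_j$ for $j>n$. These are convex in $(v,w)$.

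It remains to choose $\pi$ so that (4.4) and (2.1) hold. Since $C$ is an intersection of closed half-spaces, the continuous linear functionals bounded below on $C$ have common kernel $U$. Hence, for every integer $N\le q$, there are $N$ such functionals $\ell_1,\dots,\ell_N$ that are independent on $\operatorname{span}(C-C)$.

*Case 1: $\dim U=\infty$.* Let $n\le\min\{q,\sigma\}$ be a nonnegative integer. If $r\ge1$, use (I) with $k=r$. If $r=0$ and $\sigma=\infty$, use (I) with $k=1$ and a one-dimensional factor of $K$. If $\sigma<\infty$, use (II) with $k=m$ and $s=\sigma$. In all three cases $\dim\mathcal P=\binom r2+n$.

Obtain $w_j$ from $\ell_j$ by adding a large constant. Let $(v,z,A)$ be a continuous linear mapping whose restriction to $U$ is surjective. Then (4.4) holds. For $h\in U$ with $A(h)=0$, formula (4.2) gives $G'(x)h=(M^{-1}v(h),z(h))$, so (2.1) holds too. Thus $G$ is admissible, and (4.5) gives $\nu(C,K)\ge m+\binom r2+n$, as required.

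*Case 2: $C$ is a cone and $\dim U<\infty$.* Then $q=\infty$. For $n\ge1$, choose $\ell_1,\dots,\ell_{n+m}$ as above. They are nonnegative on $C$. After positive rescaling, $(1,\dots,1)$ is an interior point of $(\ell_1,\dots,\ell_{n+m})(C)$. Put
$$w_j:=1+\ell_j\quad(j\le n),\qquad (v,z):=\zeta:=(\ell_{n+i}-\ell_1)_{i=1}^m.$$
Then (4.4) holds. Moreover, there is $\delta>0$ such that for each $c\in\mathbb R^m$ with $\|c\|<\delta$, some $h_c\in C$ satisfies $\zeta(h_c)=c$ and $\ell_j(h_c)=1$ for all $j\le n$. Note that $C\subseteq\mathcal R_C(x)$ for every $x\in C$.

If $\sigma=\infty$, we can write $K=K_0\times K'$ with $K_0\subseteq\mathbb R$ a point or an interval. Use (III) with $n\varepsilon<\delta$. Writing $y$ for the first component of $G(x)$, we have
$$G'(x)h_c=\Big(M^{-1}\Big(c_1-\varepsilon\sum_{j=1}^n(\tanh y)^{2j-1}\Big),c_2,\dots,c_m\Big).$$
These vectors fill a neighborhood of the origin, so (2.1) holds. By (4.5), $\nu(C,K)\ge m+n$ for every $n$.

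If $\sigma<\infty$, use (II) with $k=m$ and $n=s=\sigma$. On $C$, the $j$th block of $G$ is $v_j/(2+\ell_j)$, and (4.2) gives
$$M\,G'(x)(x+2h_c)=2c.$$
Since $x+2h_c\in C$, (2.1) holds again, and $\nu(C,K)\ge m+\sigma$.

(b) In both cases we have obtained a continuous linear mapping $\zeta:X\to\mathbb R^m$ that carries the recession cone of $C$ onto $\mathbb R^m$. In Case 1 any mapping surjective on $U$ will do, and the construction in Case 2 does not involve $K$. Let $e\ne0$ be a recession direction of $K$, and put
$$G(x):=\zeta(x)-\varepsilon\sqrt{1+\|x\|^2}\;e.$$
The sets $S_b$ are convex, because $\sqrt{1+\|x\|^2}$ is convex and $K+\mathbb R_+e=K$.

Choose finitely many recession directions $h_i$ of $C$ with $0\in\operatorname{int}\operatorname{co}\{\zeta(h_i)\}$. Since $\|G'(x)-\zeta\|\le\varepsilon\|e\|$, for small $\varepsilon>0$ we have $0\in\operatorname{int}\operatorname{co}\{G'(x)h_i\}$ for all $x$. Thus (2.1) holds, and $G$ is admissible.

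The function $\langle e,G\rangle$ is strictly concave, so $G$ is constant on no nondegenerate segment. However, for every $n$, the set $C$ contains a simplex of dimension $n+1$. Any scheme of length $n$ gives identical measurements along some segment through its barycenter. Hence $\kappa(G;C)=\infty$. □

## 5. Applications to finite systems of equalities and inequalities

Let $C$ be as in Theorem 4.1 and write $G=(g_1,\dots,g_m)$. Given tolerances $\delta_i>0$, consider the system
$$x\in C,\qquad g_i(x)=b_i\quad(1\le i\le r),\qquad |g_i(x)-b_i|\le\delta_i\quad(r<i\le m).\tag{5.1}$$

**Corollary 5.1.** For the system (5.1),
$$\nu(C,K)=q+m+\binom r2.$$
If $r=m$, the same value $q+m(m+1)/2$ is the supremum of $\kappa(G;C)$ over all differentiable $G$ for which every point of every $S_b$ is normal, with no constraint qualification. This also holds with the perturbation property in place of normality.

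*Proof.* Here $\sigma=\infty$, so the first assertion is Theorem 4.1(a). By Proposition 2.1, both larger classes contain the admissible mappings, and their members have convex sets $S_b$. Theorem 3.2 supplies the matching upper estimate. □

A Euclidean tolerance leads to a different answer.

**Corollary 5.2.** Let $m\ge2$ and $\delta>0$. For the system $x\in C$, $\|G(x)-b\|_2\le\delta$, one has $\nu(C,K)=m$ if $C$ is a flat, and $\nu(C,K)=m+1$ otherwise.

*Proof.* A product of two convex bodies has segments in its boundary, so the ball is indecomposable. Thus $r=0$ and $\sigma=1$. Moreover, $q=0$ exactly when $C$ is a flat. □

For the positive cone of $L^2[0,1]$ we have $q=\infty$. There, coordinatewise tolerances allow admissible mappings that need arbitrarily many measurements. A Euclidean tolerance with $m\geq 2$ forces every admissible mapping to depend on only $m+1$ fixed functionals.

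The last example shows why adaptive measurements are used, and exhibits the smallest system of equations on a whole space that needs more than $m$ of them.

**Example 5.1.** Let $C=X=\ell^2$ and $K=\{0\}\subseteq\mathbb R^2$. Put
$$G_1(x):=\Big(x_1,\ x_2+\sum_{j\ge3}\frac{x_1^j}{j!}\,x_j\Big),\qquad G_2(x):=\frac{(x_1+x_3x_2,\ x_2-x_3x_1)}{1+x_3^2}.$$
Both are submersions whose level sets are flats, so both are admissible.

Two adaptive measurements determine $G_1$. It is not a function of finitely many fixed functionals, because the gradients $(0,1,t^3/3!,t^4/4!,\dots)$ of its second component at the points $(t,0,0,\dots)$ span an infinite-dimensional space.

The mapping $G_2$ comes from family (I) with $k=2$ and $n=0$. In the first three coordinates its level sets are the skew lines obtained from the Hopf fibration [10]. By Lemma 4.1 it needs three measurements, and by Corollary 5.1 no admissible pair of equations on $\ell^2$ needs more.
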